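\documentclass[12pt]{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{enumerate}
\usepackage[round]{natbib}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}

\title{A Short Proof of the Error Bounds for the Penalized Weighted Score
Estimator in Sparse Poisson Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jia, Xie and Xu bounded the $\ell_1$ error of a penalized weighted score
estimator for sparse Poisson regression, tuned by a Gaussian quantile. Their
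proof relies on self-concordant analysis, truncation and a moderate deviation
theorem. We give a proof that needs none of these. The error bound comes from a
linear inequality, and its probability from the Poisson moment generating
function and H\"older's inequality. The constant in the bound improves to $3/2$,
and the failure probability improves from $\alpha(1+o(1))$ to $o(\alpha)$.
\end{abstract}

\section{Introduction}

In Poisson regression, a count with covariate vector $x\in\R^p$ has mean
$e^{x^\top\beta^*}$. When $p$ exceeds the sample size $n$ and $\beta^*$ has only
$s$ nonzero entries, it is natural to estimate $\beta^*$ with an $\ell_1$
penalty. For the penalized likelihood, the appropriate penalty level depends on
the unknown variances of the counts. Following the square-root Lasso of
\citet{BCW}, \citet{JXX} removed this dependence by standardizing the terms of
the score. They proved that a penalty level proportional to
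$n^{-1/2}\Phi^{-1}(1-\frac{\alpha}{2p})$ gives an $\ell_1$ error of order
$s\sqrt{\log(p/\alpha)/n}$ with probability at least $1-\alpha(1+o(1))$.

Their proof has two parts. The deterministic part bounds the third derivative of
the loss, applies the self-concordance inequality of \citet{Bach}, and solves an
inequality of the form $e^{-w}+w-1\le hw$. The probabilistic part shows that the
penalty dominates the largest coordinate of the score. At the Gaussian quantile
a Chernoff bound misses this by a factor of order $\sqrt{\log p}$, so the
residuals are truncated and recentered, and the moderate deviation theorem of
\citet{Sak} is applied. The first method was later used for negative binomial
regression by \citet{XX}, and the second for general losses by \citet{Xie}.

In this paper we shorten both parts. In the first, we compare gradients and
obtain an inequality that is linear in the error. In the second, we use the fact
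that the penalty need only dominate a weighted average of two maxima of the
score, one on the support of $\beta^*$ and one off it. The hypotheses of the
theorem already force $s=O(\sqrt p)$. Averaging therefore gains a power of $p$ in
the tail bound, which outweighs the loss in the Chernoff bound. No normal
approximation is needed.

The closest earlier argument is that of \citet{HZ}. The basic inequality
\eqref{eq:basic} below, with its two separate maxima, is their Lemma~1(ii), and
their Lemma~2 gives Chernoff bounds for the likelihood score with separate
thresholds on and off the support. They pass from the basic inequality to an
error bound by localizing around $\beta^*$. We avoid that step through the global
inequality \eqref{eq:scalar}, which is the exponential case of a bound used for
logistic bandits by \citet[Lemma~9]{FACF}. For Gaussian linear models,
\citet[Section~3]{BLT} showed by other means that the confidence level of the
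Lasso need not be tied to its tuning parameter. What we add is the combination of
\eqref{eq:basic} with \eqref{eq:scalar}, and the observation that sparsity can
replace moderate deviations without changing either the penalty level or the cone
in the restricted eigenvalue condition. None of these earlier results is assumed
in our proofs.

Section~\ref{sec:method} recalls the estimator, and Section~\ref{sec:bounds}
states the bounds. The original proof tacitly uses a lower bound on the Poisson
means; Section~\ref{sec:example} shows that the theorem is false without some
such bound. All proofs are in Section~\ref{sec:proofs}.

\section{Penalized weighted score function}\label{sec:method}

\subsection{Notations}

We write $[p]=\{1,\dots,p\}$, and $v_J$ for the restriction of $v\in\R^p$ to
$J\subseteq[p]$. The support of $\beta^*$ is $T$, its size is $s$, and
$\bar s=\max(s,1)$. The standard normal distribution function is $\Phi$.

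The design $X=(x_1,\dots,x_n)^\top$ is fixed, or conditioned upon, and is scaled
so that $n^{-1}\sum_i x_{ij}^2=1$ for each $j\in[p]$. The responses $y_i$ are
independent Poisson variables with means $\mu_i=e^{x_i^\top\beta^*}$, and
$\mu_{\min}=\min_i\mu_i$.

\subsection{The estimator revisited}

For $\lambda>0$, let $\hat\beta$ be any minimizer of
$f(\beta)+\lambda\|\beta\|_1$, where
\[
f(\beta)=\frac1n\sum_{i=1}^n
\bigl(y_ie^{-x_i^\top\beta/2}+e^{x_i^\top\beta/2}\bigr).
\]
A minimizer exists because $f$ is continuous and nonnegative. It satisfies the
KKT conditions
\begin{equation}\label{eq:kkt}
|\partial_jf(\hat\beta)|\le\lambda,\qquad
\hat\beta_j\,\partial_jf(\hat\beta)=-\lambda|\hat\beta_j|,\qquad j\in[p].
\end{equation}
The loss is a nonnegative combination of exponentials, and hence convex:
\begin{equation}\label{eq:sum}
f(\beta^*+v)=\sum_{m=1}^{2n}b_me^{z_m^\top v},\qquad
b_m\ge0,\quad z_m\in\{\pm x_i/2:i\in[n]\}.
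\end{equation}
Its gradient at $\beta^*$ is given by
\begin{equation}\label{eq:score}
S_j:=-2\sqrt n\,\partial_jf(\beta^*)=\sum_{i=1}^nw_{ij}(y_i-\mu_i),\qquad
w_{ij}=\frac{x_{ij}}{\sqrt{n\mu_i}},\qquad \sum_{i=1}^n\mu_iw_{ij}^2=1.
\end{equation}
Put $H_J=\max_{j\in J}|\partial_jf(\beta^*)|$, with $H_\emptyset=0$, and
$H=H_{[p]}$. Given a constant $c>1$, define
\[
L=\frac{c+1}{c-1},\qquad \theta=\frac1{1+L},\qquad
\bar H=\theta H_T+(1-\theta)H_{T^c}\le H.
\]
We work with $\bar H$ where \citet{JXX} work with $H$. Since $c=(L+1)/(L-1)$,
\begin{equation}\label{eq:equiv}
\lambda\ge c\bar H\quad\Longleftrightarrow\quad
\lambda+H_T\le L(\lambda-H_{T^c}).
\end{equation}

\section{Finite-sample and asymptotic bounds on
\texorpdfstring{$\|\hat\beta-\beta^*\|_1$}{the estimation error}}
\label{sec:bounds}

The constants $c>1$, $\alpha\in(0,1)$, $R<\infty$ and $\kappa>0$ are fixed, while
$p$, $X$ and $\beta^*$ may vary with $n$. The meaning of ``large $n$'' may depend
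on these constants. We use the following conditions.
\begin{enumerate}[(I)]
\item $|x_{ij}|\le R$ for all $i\in[n]$ and $j\in[p]$.
\item $n\le p$ and $p/\alpha>8$.
\item $v^\top\nabla^2f(\beta^*)v\ge\kappa^2\|v_T\|_2^2$ whenever
$\|v_{T^c}\|_1\le L\|v_T\|_1$.
\item $\log p=o(n\mu_{\min})$.
\end{enumerate}
Condition (III) is a restricted eigenvalue condition \citep{BRT}. It involves the
responses, so a conclusion holding ``with probability at least $1-\eta$'' means
that there is an event of that probability on which (III) implies the conclusion.

\begin{remark}\label{rem:conditions}
Conditions (I)--(III) are those of \citet{JXX}, who also require
$p=o(e^{n^{1/5}})$. Condition (IV) is weaker than what their proof uses. For the
residuals $\xi_i=(y_i-\mu_i)/\sqrt{\mu_i}$, their inequality (5.13) reads
$\PP(|\xi_i|>M)\le C_1e^{-M/K_1}$, and $C_1,K_1$ are treated as independent of
$i$ and $n$. This gives $3+1/\mu_i=\E\xi_i^4\le24C_1K_1^4$. Thus $\mu_{\min}$ is
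bounded away from zero, and (IV) follows from $p=o(e^{n^{1/5}})$.
\end{remark}

The first result is deterministic. Since $\bar H\le H$, it contains Theorem~3.1
of \citet{JXX}, which assumes $\lambda>cH$ and has a constant $C\in(2,3]$ in
place of $3/2$.

\begin{theorem}\label{thm:det}
Assume (I) and (III). If $\lambda\ge c\bar H$ and
\begin{equation}\label{eq:small}
\lambda s\le\frac{2\kappa^2}{3L(1+L)R},
\end{equation}
then
\begin{align}
\|\hat\beta-\beta^*\|_1&\le\frac32\,\frac{L(1+L)}{\kappa^2}\,\lambda s,
\label{eq:l1}\\
|f(\hat\beta)-f(\beta^*)|&\le\frac32\,\frac{L(1+L)}{\kappa^2}\,\lambda^2s.
\label{eq:loss}
\end{align}
\end{theorem}

The next lemma measures what is gained by passing from $H$ to $\bar H$.

\begin{lemma}\label{lem:tail}
Assume (I). Put $\varepsilon=R/\sqrt{n\mu_{\min}}$ and
$q(t)=2p\exp(-t^2+\tfrac12t^2e^{\varepsilon t})$. For every $t>0$,
\[
\PP(2\sqrt n\,H>t)\le q(t),\qquad
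\PP(2\sqrt n\,\bar H>t)\le(\bar s/p)^\theta q(t).
\]
\end{lemma}

Let $H(1-\alpha|X)$ be the smallest $t$ with $\PP(H\le t)\ge1-\alpha$. The two
penalty levels of \citet{JXX} are
\begin{align}
\lambda&=cH(1-\alpha|X),\label{eq:exact}\\
\lambda&=\frac{ca}{2\sqrt n},\qquad
a=\Phi^{-1}\Bigl(1-\frac\alpha{2p}\Bigr).\label{eq:gauss}
\end{align}

\begin{theorem}[Finite-sample]\label{thm:finite}
Assume (I)--(III) and \eqref{eq:small}.
\begin{enumerate}[(i)]
\item For the choice \eqref{eq:exact}, the bounds \eqref{eq:l1} and
\eqref{eq:loss} hold with probability at least $1-\alpha$.
\item For the choice \eqref{eq:gauss}, they hold with probability at least
$1-\eta$, where
\[
\eta=4\alpha a\,(\bar s/p)^\theta
\exp\bigl\{\tfrac12a^2(e^{\varepsilon a}-1)\bigr\}.
\]
Under (IV), $\eta\le\alpha\,p^{-\theta/2+o(1)}$. In particular, $\eta\le\alpha$
for large $n$.
\end{enumerate}
\end{theorem}

\begin{remark}
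This contains Theorem~3.6 of \citet{JXX}, where the failure probability in (ii)
is $\alpha\{1+O(1)(\log\frac p\alpha)^{3/2}n^{-1/2}\log p\}$. Their Lemma~3.5, a
sharp estimate of $\PP(cH>\lambda)$, is neither used nor reproved here.
\end{remark}

Their Corollary~3.7 follows as well.

\begin{corollary}[Asymptotic]\label{cor:asymp}
Assume (I)--(IV) and $s\sqrt{\log(p/\alpha)/n}\to0$. For large $n$, both
\eqref{eq:exact} and \eqref{eq:gauss} satisfy
$\lambda\le c\sqrt{\log(2p/\alpha)/n}$, and \eqref{eq:l1} and \eqref{eq:loss}
hold with probability at least $1-\alpha$. For \eqref{eq:gauss}, this probability
tends to one.
\end{corollary}

\section{An example}\label{sec:example}

The following example plays no part in the proofs of the results above. It shows
that the tacit assumption described in Remark~\ref{rem:conditions} cannot simply
be dropped, and that $o$ cannot be replaced by $O$ in (IV).

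\begin{proposition}\label{prop:example}
For every $c>1$ and $\alpha\in(0,1)$ there is a sequence of models with
$n\to\infty$, with $s=1$, and with $\log p$, $\log n$ and $n\mu_{\min}$ all of
the same order, such that (I)--(III) hold for every value of the responses, but
the choice \eqref{eq:gauss} gives
\[
\PP\bigl(\|\hat\beta-\beta^*\|_1>1/R\bigr)\to1.
\]
\end{proposition}

In these models $p=o(e^{n^{1/5}})$ and $\lambda s\to0$. Hence \eqref{eq:small}
holds for large $n$, while \eqref{eq:l1} fails with probability tending to one,
whatever constant replaces $3/2$.

\section{Proofs}\label{sec:proofs}

\noindent\textbf{Proof of Theorem \ref{thm:det}.}
Put $\delta=\hat\beta-\beta^*$, $A=\|\delta_T\|_1$, $B=\|\delta_{T^c}\|_1$ and
$D=\delta^\top(\nabla f(\hat\beta)-\nabla f(\beta^*))$. By convexity, $D\ge0$.
Since $\delta_j=\hat\beta_j$ for $j\notin T$, the conditions \eqref{eq:kkt} give
$\delta^\top\nabla f(\hat\beta)\le\lambda(A-B)$. Therefore, by \eqref{eq:equiv},
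\begin{equation}\label{eq:basic}
0\le D\le(\lambda+H_T)A-(\lambda-H_{T^c})B\le(\lambda-H_{T^c})(LA-B).
\end{equation}
Also by \eqref{eq:equiv}, $0<\lambda-H_{T^c}\le\lambda$. Hence $B\le LA$ and
$D\le L\lambda A$. We may assume $A>0$, since otherwise $\delta=0$.

For real $u$ we have $|e^u-1|\ge1-e^{-|u|}\ge|u|/(1+|u|)$, because
$e^{|u|}\ge1+|u|$. Thus
\begin{equation}\label{eq:scalar}
u^2\le(1+|u|)\,u(e^u-1).
\end{equation}
Take $u_m=z_m^\top\delta$ in \eqref{eq:sum}, so that
$D=\sum_mb_mu_m(e^{u_m}-1)$ and $|u_m|\le\frac12R(1+L)A$. The Cauchy--Schwarz
inequality, (III) and \eqref{eq:scalar} give
\[
\frac{\kappa^2A^2}{s}\le\delta^\top\nabla^2f(\beta^*)\delta=\sum_mb_mu_m^2
\le\bigl(1+\tfrac12R(1+L)A\bigr)L\lambda A.
\]
Multiplying by $s/(\kappa^2A)$ and using \eqref{eq:small}, we get
$A\le L\lambda s/\kappa^2+A/3$, that is, $A\le\frac32L\lambda s/\kappa^2$. Since
$\|\delta\|_1\le(1+L)A$, this proves \eqref{eq:l1}. Finally, \eqref{eq:loss}
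follows from \eqref{eq:equiv} and convexity, which give
\[
-(L-1)\lambda A\le-(H_T+LH_{T^c})A\le\delta^\top\nabla f(\beta^*)
\le f(\hat\beta)-f(\beta^*)\le\delta^\top\nabla f(\hat\beta)\le\lambda A.
\]
\hfill$\square$

\medskip
\noindent\textbf{Proof of Lemma \ref{lem:tail}.}
We have $|w_{ij}|\le\varepsilon$ and $e^u-1-u\le\frac12u^2e^{|u|}$. By
\eqref{eq:score} and the formula for the Poisson moment generating function,
\[
\E e^{\pm tS_j}
=\exp\Bigl\{\sum_i\mu_i\bigl(e^{\pm tw_{ij}}-1\mp tw_{ij}\bigr)\Bigr\}
\le G:=\exp\bigl(\tfrac12t^2e^{\varepsilon t}\bigr).
\]
Bounding a maximum by a sum gives $\E e^{2t\sqrt nH_J}\le2\max(|J|,1)\,G$ for
every $J\subseteq[p]$. In particular $\E e^{2t\sqrt nH}\le2pG$, and by H\"older's
inequality
\[
\E e^{2t\sqrt n\bar H}
\le\bigl(\E e^{2t\sqrt nH_T}\bigr)^\theta
\bigl(\E e^{2t\sqrt nH_{T^c}}\bigr)^{1-\theta}
\le(\bar s/p)^\theta\,2pG.
\]
Markov's inequality at the level $e^{t^2}$ gives both claims.\hfill$\square$

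\medskip
\noindent\textbf{Proof of Theorem \ref{thm:finite}.}
By Theorem~\ref{thm:det}, it suffices to bound $\PP(c\bar H>\lambda)$.

(i). Since $\bar H\le H$, this probability is at most $\alpha$ by the definition
of the quantile.

(ii). The condition $p/\alpha>8$ gives $a>3/2$. The elementary bounds
$e^{-a^2/2}/\{\sqrt{2\pi}(a+1/a)\}\le1-\Phi(a)\le e^{-a^2/2}$ then yield
\begin{equation}\label{eq:a}
2pe^{-a^2/2}\le4\alpha a,\qquad a^2\le2\log(2p/\alpha).
\end{equation}
By Lemma~\ref{lem:tail} with $t=a$,
$\PP(c\bar H>\lambda)\le(\bar s/p)^\theta q(a)\le\eta$.

Since $\lambda\ge3/(4\sqrt n)$, condition \eqref{eq:small} gives
$\bar s=O(\sqrt n)=O(\sqrt p)$, so $(\bar s/p)^\theta=O(p^{-\theta/2})$. Also
$a^2=O(\log p)$, and (IV) gives $\varepsilon a\to0$. Hence
$4a\exp\{\frac12a^2(e^{\varepsilon a}-1)\}=p^{o(1)}$, and
$\eta\le\alpha p^{-\theta/2+o(1)}$.\hfill$\square$

\medskip
\noindent\textbf{Proof of Corollary \ref{cor:asymp}.}
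Let $t=2\sqrt{\log(2p/\alpha)}$. For large $n$, (IV) gives
$e^{\varepsilon t}\le3/2$, so $q(t)\le2pe^{-t^2/4}=\alpha$. By
Lemma~\ref{lem:tail}, $H(1-\alpha|X)\le t/(2\sqrt n)$, and by \eqref{eq:a},
$a\le t$. Both choices thus satisfy the stated bound on $\lambda$. Hence
$\lambda s\to0$, and Theorem~\ref{thm:finite} applies for large
$n$.\hfill$\square$

\medskip
\noindent\textbf{Proof of Proposition \ref{prop:example}.}
Fix an integer $r\ge16$ with $r>128c^2\log(er)$, put $R=\sqrt{2r}$, and let
$k\to\infty$. Take $n=rk2^{k+1}$, and divide the first $n/2$ rows into $rk$
blocks of $2^k$ rows. The first column of $X$ equals $1$ on these rows and $-1$
on the others. For each union of $k$ blocks, add a column equal to $R$ on that
union and $0$ elsewhere. Every column has mean square one, and
$p=1+\binom{rk}k$ lies between $r^k$ and $2(er)^k$. So (I) and (II) hold for
large $k$.

Let $\beta^*=(\log\mu,0,\dots,0)^\top$ with $\mu=4k/n<1$. Then $\log p$,
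$\log n$ and $n\mu_{\min}$ are all of order $k$. Each of the last $n/2$ rows is
$(-1,0,\dots,0)$ and has $\mu_i>1$. These rows alone give
$v^\top\nabla^2f(\beta^*)v\ge v_1^2/8$ for all $v$, so (III) holds with
$\kappa^2=1/8$.

The $rk$ block totals are independent Poisson variables with mean $2/r$, and
$r(1-e^{-2/r})>1$. By the law of large numbers, with probability tending to one
at least $k$ of them are nonzero. On this event, let $I$ be a union of $k$ such
blocks and let $j$ be the corresponding column. Then $\sum_{i\in I}y_i\ge k$ and
$|I|\mu=2k/r$. Suppose that $\|\hat\beta-\beta^*\|_1\le1/R$. The numbers
$u_i=x_i^\top(\hat\beta-\beta^*)/2$ then satisfy $\frac12\le e^{u_i}\le2$, so
\[
-\partial_jf(\hat\beta)
=\frac{R}{2n\sqrt\mu}\sum_{i\in I}\bigl(y_ie^{-u_i}-\mu e^{u_i}\bigr)
\ge\frac{R}{4\sqrt{kn}}\Bigl(\frac k2-\frac{4k}r\Bigr)
\ge\frac{\sqrt{2r}}{16}\sqrt{\frac kn}.
\]
On the other hand, \eqref{eq:a} gives $\lambda\le c\sqrt{k\log(er)/n}$ for large
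$k$. By the choice of $r$, this contradicts \eqref{eq:kkt}.\hfill$\square$

\end{document}
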